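# Robust Multi-Agent Reinforcement Learning When Some Transitions Are Impossible: Minimax Rates from Graph Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Under non-adaptive sampling, robust Markov games with total variation uncertainty have guarantees at least as good as those for standard Markov games, and the guarantees improve as the radius grows. These results let the adversary move probability to any state. We determine what remains of them when all transitions must follow a known graph. For every connected undirected graph and every common radius in $(0,1/3]$, we find the non-adaptive minimax sample complexity of learning robust equilibria, up to logarithmic factors. It is a sum over states of an explicit function of their eccentricity, and it is proportional to the number of joint actions. Forbidding one edge can raise the horizon dependence from $H^{3.5}$ to $H^{4.5}$, past the non-robust rate $H^4$. For a single agent we also find the adaptive minimax rate, which is obtained by exchanging a sum and a maximum. Adaptivity can save a factor of $H$, and never more, up to logarithms.

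## 1 Introduction

Policies for multi-agent systems are often trained in a simulator that differs from the deployed environment. In a robust Markov game (RMG), each agent guards against this difference by maximizing its worst-case return over a set of transition kernels.

Shi, Mazumdar, Chi and Wierman (2024a) study RMGs in which agent $i$ has $A_i$ actions and uses total variation (TV) balls of radius $\sigma_i$. With $S$ states and horizon $H$, their algorithm DR-NVI finds an $\varepsilon$-robust equilibrium from

$$\widetilde O\Big(\frac{SH^3\prod_iA_i}{\varepsilon^2}\min\Big\{H,\frac1{\min_i\sigma_i}\Big\}\Big)\tag{1}$$

non-adaptive samples. Their lower bound has $\max_iA_i$ in place of $\prod_iA_i$. The corresponding non-robust rate is $SH^4\prod_iA_i/\varepsilon^2$, so robustness appears to cost nothing.

### 1.1 Impossible transitions in robust games

The saving in (1) arises because the adversary can send an agent to its worst state in one step. Many applications rule this out. In the fishing game that motivates Shi et al. (2024a), the state counts punishments and can only move from $s$ to $s$ or $s+1$. As those authors note, that example lies outside the class they analyze.

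**Example: three states.** *Fix the action sets and the accuracy, and give all agents the radius $H^{-1/2}$. If all transitions among three states are possible, the minimax sample size is $\widetilde\Theta(H^{3.5})$. Now suppose that two of the states are known never to lead directly to each other, in the simulator or in deployment. There are fewer unknown parameters and the adversary is weaker, yet the minimax sample size becomes $\widetilde\Theta(H^{4.5})$. Without robustness, $\widetilde O(H^4)$ samples suffice in both cases.*

This leads to the following question:

> *How far does the guarantee (1) extend when the adversary must respect a transition graph, and what replaces it when it fails?*

### 1.2 Main contributions

Let $d$ be the graph distance. For simplicity, suppose here that all agents have radius $\sigma\le1/3$, and define

$$\kappa(k)=\max\Big\{\sigma,\frac1H\Big\}\cdot\min\Big\{H,\Big(\frac{1-\sigma}{\sigma}\Big)^{\max\{k,1\}}\Big\}^2 .$$

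The following results hold on every connected undirected graph, for small $\varepsilon$.

- *Non-adaptive sampling.* Learning a robust Nash, correlated or coarse correlated equilibrium (NE, CE, CCE) has minimax sample complexity
$$\widetilde\Theta\Big(\frac{H^3\prod_iA_i}{\varepsilon^2}\sum_s\max_u\kappa(d(u,s))\Big).$$
The lower bound holds for identical-interest games, even if the allocation of samples may depend on the rewards. On the complete graph it matches (1), which closes the gap between $\max_iA_i$ and $\prod_iA_i$ in that sampling model.

- *Adaptive sampling.* For a single agent with $A$ actions, the minimax sample complexity is
$$\widetilde\Theta\Big(\frac{H^3A}{\varepsilon^2}\max_u\sum_s\kappa(d(u,s))\Big).$$
On some graphs this is smaller than the non-adaptive rate by a factor of $H$.

**Notation.** We write $[H]=\{1,\dots,H\}$ and $\Delta(\mathcal X)$ for the distributions on $\mathcal X$. For a distribution $P$ and a function $W$, the mean is $PW$ and the standard deviation is $\mathrm{sd}_P(W)$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors.

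## 2 Background: Robust Markov Games

There are $n$ agents, a state set $\mathcal S$ of size $S\ge2$, and a horizon $H\ge3$. Agent $i$ has an action set $\mathcal A_i$ of size $A_i\ge2$, and $A=\prod_iA_i$. The rewards $r_{i,h}(s,a)\in[0,1]$ are known. The nominal rows $P^0_{h,s,a}\in\Delta(\mathcal S)$, indexed by joint actions $a$, are unknown.

**Robust values.** Agent $i$ has an uncertainty set $\mathcal U_{i,s}(P)$ around each row $P$ at state $s$, and rows are perturbed independently. The robust backup is

$$\mathcal T_{i,s}(P,W)=\min_{P'\in\mathcal U_{i,s}(P)}P'W .$$

The worst-case return of a Markov joint policy $\pi$ satisfies the robust Bellman equation (Iyengar, 2005):

$$V^\pi_{i,H+1}=0,\qquad V^\pi_{i,h}(s)=\mathbb E_{a\sim\pi_h(s)}\big[r_{i,h}(s,a)+\mathcal T_{i,s}(P^0_{h,s,a},V^\pi_{i,h+1})\big].$$

**Solution concepts.** For NE and CCE, a *deviation* of agent $i$ is a policy $\pi'_i\times\pi_{-i}$ with $\pi_i'$ Markov. For CE, a deviation applies maps $f_{h,s}:\mathcal A_i\to\mathcal A_i$ to the agent's recommended action.

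A policy $\pi$ is an *$\varepsilon$-robust equilibrium* of the given type if $V^{\pi'}_{i,1}(s)-V^\pi_{i,1}(s)\le\varepsilon$ for every state $s$, every agent $i$ and every deviation $\pi'$ of that agent. For NE, $\pi$ must also be a product policy. These are the definitions of Shi et al. (2024a).

## 3 Robust Markov Games on a Graph

### 3.1 Uncertainty sets and complexity measures

Let $\Gamma$ be a known connected undirected graph on $\mathcal S$, and let $\Gamma(s)$ consist of $s$ and its neighbors. We require $P^0_{h,s,a}\in\Delta(\Gamma(s))$ and set

$$\mathcal U_{i,s}(P)=\big\{P'\in\Delta(\Gamma(s)):\tfrac12\|P'-P\|_1\le\sigma_i\big\},\qquad\sigma_i\in(0,1/3].$$

The complete graph gives the model of Shi et al. (2024a).

Let $D$ be the diameter of $\Gamma$. The *covering radius* of a nonempty set $Z$ is $\mathrm{rad}(Z)=\max_ud(u,Z)$. The *eccentricity* of $s$ is $e(s)=\mathrm{rad}(\{s\})$. Put

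$$K=\lceil\log_2H\rceil,\qquad\rho_i=\frac{1-\sigma_i}{\sigma_i}\ge2,\qquad\bar\sigma_i=\max\{\sigma_i,1/H\},$$

$$B_i(k)=\min\{H,\rho_i^{\max\{k,1\}}\},\qquad\kappa_i(k)=\bar\sigma_iB_i(k)^2 .$$

The two complexity measures are

$$\mathcal C_i^{\rm na}=\sum_s\max_u\kappa_i(d(u,s))=\sum_s\kappa_i(e(s)),\qquad\mathcal C_i^{\rm ad}=\max_u\sum_s\kappa_i(d(u,s)).$$

### 3.2 Sampling from a generative model

A query $(h,s,a)$ returns an independent draw from $P^0_{h,s,a}$. A *non-adaptive* algorithm fixes its list of queries as a function of the known data, including the graph and the rewards. An *adaptive* algorithm may also use earlier answers and its own randomness. Either may randomize its output. We write $N_{\rm all}$ for the maximum number of queries.

## 4 Algorithm and Theory

### 4.1 DR-NVI with graph-based allocation

We keep the backward induction of DR-NVI and change where the samples are drawn. Set

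$$\eta=\frac{\varepsilon}{10^4KH},\qquad\iota=\log\frac{4nS^2AH}{\delta},\qquad\widehat V_{i,H+1}=0 .$$

**Algorithm 1.** For $h=H,\dots,1$:

1. Assign a level $k_h(s)$ to each state by one of two rules.
   - *Non-adaptive rule.* Set $k_h(s)=e(s)$.
   - *Adaptive rule, for $n=1$.* Draw $\lceil\iota/\eta^2\rceil$ pilot samples from each row at step $h$. From their empirical distributions $\widetilde P_{h,s,a}$, compute
   $$\widetilde V_h(s)=\max_a\{r_{1,h}(s,a)+\mathcal T_{1,s}(\widetilde P_{h,s,a},\widehat V_{1,h+1})\}.$$
   List the states in nondecreasing order of $\widetilde V_h$. Let $Z_h(s)$ be the initial segment ending at $s$, and set $k_h(s)=\mathrm{rad}(Z_h(s))$.
2. For each $(s,a)$, form the empirical row $\widehat P_{h,s,a}$ from $\lceil\iota\,\eta^{-2}\max_i\kappa_i(k_h(s))\rceil$ fresh samples.
3. Set $\widehat Q_{i,h}(s,a)=r_{i,h}(s,a)+\mathcal T_{i,s}(\widehat P_{h,s,a},\widehat V_{i,h+1})$.
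4. Let $\widehat\pi_h(s)$ be an NE, CE or CCE of the one-shot game $\{\widehat Q_{i,h}(s,\cdot)\}_i$. Set $\widehat V_{i,h}(s)=\mathbb E_{a\sim\widehat\pi_h(s)}\widehat Q_{i,h}(s,a)$.

### 4.2 Sample complexity: upper and lower bounds

Below, $C$ and $c$ are positive universal constants. The theorems are proved in Appendices B and C.

**Theorem 1 (Upper bounds).** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 outputs an $\varepsilon$-robust equilibrium of the type used in step 4. Its sample size satisfies*

$$N_{\rm all}\le\frac{CK^3\iota\,AH^3}{\varepsilon^2}\times\begin{cases}\max_i\mathcal C_i^{\rm na}&\text{under the non-adaptive rule},\\ \mathcal C_1^{\rm ad}&\text{under the adaptive rule }(n=1).\end{cases}$$

**Theorem 2 (Lower bounds).** *Fix the graph, the action sets, the radii and $H\ge1000$. Suppose that an algorithm outputs an $\varepsilon$-robust NE, CE or CCE with probability at least $7/8$ on every RMG with these parameters. Fix an agent $i$.*

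*(a) Let $J\ni i$ be any set of agents with radius $\sigma_i$, and let $\varepsilon\le10^{-5}/|J|^2$. If the algorithm is non-adaptive, then*

$$N_{\rm all}\ge\frac{c}{\min\{K,D\}}\cdot\frac{H^3\,\mathcal C_i^{\rm na}\prod_{j\in J}A_j}{\varepsilon^2}.$$

*(b) If $\varepsilon\le10^{-5}$, then even an adaptive algorithm has*

$$N_{\rm all}\ge\frac{c}{\min\{K,D\}}\cdot\frac{H^3\,\mathcal C_i^{\rm ad}A_i}{\varepsilon^2}.$$

For arbitrary radii, the non-adaptive bounds match up to logarithms in the graph, the horizon, the radii and the accuracy. For a common radius they also match in the action sets. The table gives the two measures, up to constants, for a common radius $\sigma\ge1/H$.

| Graph | $\mathcal C^{\rm na}$ | $\mathcal C^{\rm ad}$ |
|---|---|---|
| Complete | $S/\sigma$ | $S/\sigma$ |
| Complete minus one edge, $S\ge3$ | $S/\sigma+\sigma\min\{H,\sigma^{-2}\}^2$ | $S/\sigma+\sigma\min\{H,\sigma^{-2}\}^2$ |
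| Complete minus a perfect matching, $S\ge4$ | $S\sigma\min\{H,\sigma^{-2}\}^2$ | $S/\sigma+\sigma\min\{H,\sigma^{-2}\}^2$ |
| Any graph with $D\ge2K$ | $S\sigma H^2$ | $S\sigma H^2$ |

**How far (1) extends.** For a common radius, (1) remains valid on $\Gamma$ exactly when the average of $B(e(s))^2$ over states is $\widetilde O(B(1)^2)$. On the complete graph, no non-adaptive algorithm improves on DR-NVI by more than logarithms, even for CCE.

**The cost of robustness is not monotone.** Fix a graph of diameter $D$, and let $\sigma=H^{-\alpha}$ with $0<\alpha\le1$. The exponent of $H$ in the non-adaptive minimax rate is

$$3-\alpha+2\min\{1,\alpha D\}.$$

It peaks at $5-1/D$, when $\alpha=1/D$. It exceeds the non-robust exponent $4$ exactly when $1/(2D-1)<\alpha<1$. Complete graphs are therefore the only connected graphs on which this exponent never exceeds $4$.

**The value of adaptivity.** We always have $\mathcal C^{\rm ad}\le\mathcal C^{\rm na}\le2H\mathcal C^{\rm ad}$ (Appendix A.2). The factor $H$ is attained on the complete graph minus a perfect matching, with $S\ge H$ and $\sigma=H^{-1/2}$. There a single agent needs $\widetilde\Theta(SAH^{4.5}/\varepsilon^2)$ non-adaptive samples but only $\widetilde\Theta(SAH^{3.5}/\varepsilon^2)$ adaptive ones.

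**Technical challenges and insights.** To move $k$ steps against the nominal drift, the adversary needs about $\rho^k$ time steps. This is the source of $B(k)$.

A bound on the global span of the value function would charge every state $\kappa(D)$, which can be too large by a factor of $H$. No better bound on the value gap of a central state holds at every step. We instead show that a state's gap below the maximum value is about $B(k_h(s))$ at most *on average over time*. We then convert this into a bound on accumulated standard deviations, using $x\log x-x$ in place of the square in the usual total-variance argument.

For the lower bound, the hard state must be hidden among many candidates without changing the rewards. We do this by coloring one eccentricity class at random.

## 5 Related Works

**Robust Markov games.** Our algorithm and solution concepts build on Shi et al. (2024a). We also borrow their idea of a worst state whose escape probability is slightly above the radius.

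Adaptive algorithms for robust CCE avoid the factor $\prod_iA_i$. This was shown for policy-dependent uncertainty sets by Shi et al. (2024b), for contamination sets by Jiao and Li (2024), and for unrestricted TV balls by Wang (2026). Theorem 2(a) shows that adaptivity is necessary in the last setting. For standard zero-sum games, Zhang et al. (2020) proved a product lower bound when sampling is done without knowledge of the rewards.

**Single-agent robust RL.** Shi et al. (2023) showed that unrestricted TV balls make discounted problems no harder than standard ones, whereas $\chi^2$ balls can make them harder. Wang et al. (2026) study KL balls, where the smallest transition probability enters the rate.

The closest rate is that of Yang, Chen and Chi (2026). For average-reward problems with local radii at most $\sigma$ and robust span at most $H_\sigma$, they identify a cost $\sigma H_\sigma^2$ per state-action pair. They also observe that the specification of the uncertainty sets affects whether robustness saves samples. The form "radius times squared span" is thus not new here. Our contribution is to derive the correct scale for each state from the graph, with no span assumption and with matching bounds in both sampling models.

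**Tools.** The form of the worst-case TV row is due to Iyengar (2005). Total-variance arguments for generative models appear in Azar et al. (2013). The operator $(1-\sigma)\max+\sigma\min$ in Lemma 2 is that of biased tug-of-war (Peres et al., 2010). Our change of measure follows the bandit argument of Auer et al. (2002).

## 6 Conclusion

The statistical benefit of TV robustness depends on how quickly the adversary can reach each state, and graph distances quantify this dependence up to logarithms. Our characterization does not cover radii above $1/3$ or general directed graphs. It also leaves open the exact dependence on the action sets for unequal radii, and adaptive upper bounds for several agents on a general graph.

## A Preliminaries

We drop the agent index when one agent is fixed, and the state index of $\mathcal T$ when it is clear.

### A.1 Details of the examples

The three-state example compares a triangle with a path. At $\sigma=H^{-1/2}$ we have $\kappa(1)\asymp H^{1/2}$ and $\kappa(2)\asymp H^{3/2}$, so the two rates follow from Theorems 1 and 2.

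The fishing game has the directed graph $\Gamma(s)=\{s,s+1\}$ for $0\le s<100$, with $\Gamma(100)=\{100\}$. The proofs below also apply to the class of games on this graph. For a common radius they give the non-adaptive rate $\widetilde\Theta(AH^4\max\{1,\sigma H\}/\varepsilon^2)$, after the following changes.

- *Upper bound.* Use $k_h(s)=K$. Then $B=H$ and (7) is immediate. Lemma 2, the only step that uses symmetry of the graph, is not needed.
- *Lower bound.* In Appendix C take $R=Z=\{99\}$, $99^\uparrow=100$, $x^\uparrow=x$ for all other $x$, and $b=H/32$. The conclusions of Lemma 4 are needed only at states $99$ and $100$. They hold there because $V_t(100)=H+1-t$ and $v_t\le b/2$.

### A.2 Basic facts

The functions $B$ and $\kappa$ are nondecreasing. Considering $\sigma\ge1/H$ and $\sigma<1/H$ separately gives

$$B(k)\ge2,\qquad\bar\sigma B(k)\ge\tfrac23,\qquad\kappa(k)\ge1,\qquad B(k)=H\ \text{ for }k\ge K.\tag{2}$$

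Take two states at distance $D$. Every state is at distance at least $\lceil D/2\rceil$ from one of them, so

$$\mathcal C^{\rm ad}\ge\tfrac12S\,\kappa(\lceil D/2\rceil).\tag{3}$$

Also $\mathcal C^{\rm na}\le S\kappa(D)$ and $B(\lceil D/2\rceil)^2\ge B(D)\ge B(D)^2/H$. Hence $\mathcal C^{\rm na}\le2H\mathcal C^{\rm ad}$.

**Lemma 1 (Worst-case row).** *Let $P\in\Delta(\Gamma(s))$, and let $z$ minimize $W$ over $\Gamma(s)$. Let $\mu\le P$ be a measure of mass $\sigma$ placed on the largest values of $W$. Then $\underline P=P-\mu+\sigma\delta_z$ attains $\mathcal T(P,W)$, and:*

1. *$\mathcal T(P,W)\le(1-\sigma)\max_{\Gamma(s)}W+\sigma\min_{\Gamma(s)}W$.*
2. *$\mathcal T(P,W)=\sigma W(z)+\max_{\alpha\in W(\mathcal S)}\{P\min(W,\alpha)-\sigma\alpha\}$.*
3. *$\mathrm{Var}_P(W)\le\mathrm{Var}_{\underline P}(W)+\sigma(\max_{\mathcal S}W-\underline PW)^2$.*

*Proof.* Every feasible row has the form $P-\nu+\nu'$, where $0\le\nu\le P$, the measure $\nu'\ge0$ is supported on $\Gamma(s)$, and both have mass $\sigma$. The best choice is $\nu=\mu$ and $\nu'=\sigma\delta_z$. This also gives part 1.

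For every $\alpha$ we have $\mu W\le\sigma\alpha+P(W-\alpha)_+$. Equality holds when $\alpha$ is the least value of $W$ on the support of $\mu$, which gives part 2.

On the support of $\mu$ we have $W\ge\underline PW$. Part 3 follows from $\mathrm{Var}_P(W)\le P(W-\underline PW)^2$ and $P\le\underline P+\mu$. ∎

## B Proof of Theorem 1

We use two lemmas, proved in Appendix B.2. In both, $W_1,\dots,W_{H+1}$ map $\mathcal S$ to $[0,H]$, with $W_{H+1}=0$ and $M_h=\max_sW_h(s)$.

**Lemma 2 (Average value gaps).** *Suppose that for all $h\in[H]$ and all $x$,*

$$W_h(x)\le1+(1-\sigma)\max_{\Gamma(x)}W_{h+1}+\sigma\min_{\Gamma(x)}W_{h+1}.$$

*Then there are $\gamma_h\ge0$ with $\sum_{h=1}^H\gamma_h\le12KH$ such that, for all $h\in[H]$ and all nonempty $Z\subseteq\mathcal S$,*

$$M_h-\max_ZW_h\le(1+4\gamma_h)\,B(\mathrm{rad}(Z)).$$

For a Markov policy $\pi$, let $\mathbb E^{\pi,W}$ refer to the following chain, started at any step $h_0$ and any state. It draws $a_h\sim\pi_h(s_h)$. It then draws $s_{h+1}$ from the worst-case row of Lemma 1 for $(P^0_{h,s_h,a_h},W_{h+1})$.

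**Lemma 3 (Accumulated standard deviations).** *Suppose that $M_h\le M_{h+1}+1$ and $\mathbb E_{a\sim\pi_h(s)}\mathcal T(P^0_{h,s,a},W_{h+1})\le W_h(s)+1$ for all $h,s$. Suppose also that levels $k_h(s)$ and a number $\Lambda\ge K$ satisfy*

$$\sum_{h=1}^H\max_s\frac{M_h-W_h(s)}{B(k_h(s))}\le\Lambda H.\tag{4}$$

*Then*

$$\mathbb E^{\pi,W}\sum_{h=h_0}^H\frac{\mathrm{sd}_{P^0_{h,s_h,a_h}}(W_{h+1})}{\sqrt{\kappa(k_h(s))}}\le19\Lambda H .$$

### B.1 Proof of the theorem

**Step 1: concentration.** For each agent define

$$\xi_h(s,a)=\mathcal T(\widehat P_{h,s,a},\widehat V_{h+1})-\mathcal T(P^0_{h,s,a},\widehat V_{h+1}).$$

Condition on the samples at later steps and on the pilot samples at step $h$. This fixes $\widehat V_{h+1}$ and the sample size $N$ of the row. By Lemma 1(2),

$$|\xi_h(s,a)|\le\max_\alpha\big|(\widehat P_{h,s,a}-P^0_{h,s,a})\min(\widehat V_{h+1},\alpha)\big|,$$

where $\alpha$ takes at most $S$ values.

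Clipping does not increase variance. Bernstein's inequality therefore bounds each term by $\sqrt{2\iota/N}\,\mathrm{sd}_{P^0_{h,s,a}}(\widehat V_{h+1})+H\iota/N$, except with probability $2e^{-\iota}$. The same holds for the pilot rows.

By a union bound, with probability at least $1-\delta$, every pilot backup has error at most $1$, and for all agents and rows

$$|\xi_h(s,a)|\le\eta\Big(\frac{2\,\mathrm{sd}_{P^0_{h,s,a}}(\widehat V_{h+1})}{\sqrt{\kappa(k_h(s))}}+1\Big)\le\eta(H+1)\le1.\tag{5}$$

The rest of the proof is deterministic on this event. Fix an agent.

**Step 2: the levels control the value gaps.** By Lemma 1(1), Lemma 2 applies to $W=\widehat V$. Write $\widehat M_h=\max_s\widehat V_h(s)$. We claim that

$$\widehat M_h-\widehat V_h(s)\le(3+4\gamma_h)B(k_h(s)).\tag{6}$$

For the non-adaptive rule, take $Z=\{s\}$. For the adaptive rule, we have $\|\widetilde V_h-\widehat V_h\|_\infty\le2$, and hence $\max_{Z_h(s)}\widehat V_h\le\widehat V_h(s)+4$. Take $Z=Z_h(s)$ and use $B\ge2$. This proves (6), and summing over $h$ gives

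$$\sum_h\max_s\frac{\widehat M_h-\widehat V_h(s)}{B(k_h(s))}\le51KH.\tag{7}$$

**Step 3: no deviation exceeds the estimate by much.** Let $\pi$ be $\widehat\pi$ or any deviation of the fixed agent. Step 4 of the algorithm gives $\mathbb E_{a\sim\pi_h(s)}\widehat Q_h(s,a)\le\widehat V_h(s)$. With (5) and (7), this verifies the hypotheses of Lemma 3 for $W=\widehat V$ and $\Lambda=51K$.

Let $\underline P_{h,s,a}$ be the worst-case row for $(P^0_{h,s,a},\widehat V_{h+1})$. Since this row is feasible,

$$V_h^\pi(s)-\widehat V_h(s)\le\mathbb E_{a\sim\pi_h(s)}\big[|\xi_h(s,a)|+\underline P_{h,s,a}(V^\pi_{h+1}-\widehat V_{h+1})\big].$$

Unrolling, and applying (5) and Lemma 3, we obtain for all $h,s$

$$V^\pi_h(s)-\widehat V_h(s)\le\eta(38\cdot51KH+H)\le\varepsilon/4.\tag{8}$$

**Step 4: the output nearly attains the estimate.** Let $V=V^{\widehat\pi}$ and $E=\max_h\|V_h-\widehat V_h\|_\infty$. By (7) and $B\ge2$, the sequence $V$ satisfies (4) with $\Lambda=51K+E$. The Bellman equation gives the other hypotheses of Lemma 3 for $\pi=\widehat\pi$.

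Unrolling with the worst-case rows for $V$ yields

$$\widehat V_{h_0}(s)-V_{h_0}(s)\le\mathbb E^{\widehat\pi,V}\sum_{h\ge h_0}|\xi_h(s_h,a_h)|.$$

Since $\mathrm{sd}(\widehat V_{h+1})\le\mathrm{sd}(V_{h+1})+E$, the right side is at most

$$\eta\big(38(51K+E)H+2EH+H\big)\le\varepsilon(1+E)/4 .$$

Together with (8), this gives $E\le\varepsilon(1+E)/4$, so $E\le\varepsilon/3$. Every deviation therefore gains at most $\varepsilon/4+\varepsilon/3<\varepsilon$.

**Step 5: counting samples.** For the non-adaptive rule, group the states by $\min\{e(s),K\}$. Within each group a single agent maximizes $\kappa_i(e(s))$, so

$$\sum_s\max_i\kappa_i(e(s))\le K\max_i\mathcal C_i^{\rm na}.$$

For the adaptive rule, the covering radius is nonincreasing along the list. The set $\{s:k_h(s)\ge k\}$ is thus an initial segment. If it is nonempty, its covering radius is at least $k$, so some $u$ is at distance at least $k$ from all its members. Hence

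$$\kappa(k)\,|\{s:k_h(s)\ge k\}|\le\mathcal C^{\rm ad}.$$

Summing over $0\le k\le K$ gives $\sum_s\kappa(k_h(s))\le(K+1)\mathcal C^{\rm ad}$.

Rounding and pilot samples cost at most a factor of $4$. Multiplying the two bounds by $4AH\iota/\eta^2$ completes the proof. ∎

### B.2 Proof of the auxiliary lemmas

#### B.2.1 Proof of Lemma 2

For $t\in[H]$ let $\beta_t=1+M_{t+1}-M_t$. These numbers are nonnegative and sum to at most $H$. Put $\beta_0=H$ and $\beta_t=0$ for $t<0$. Define

$$\gamma_h=\sum_{t=h-6K}^{h-1}\beta_t,\qquad\text{so that}\qquad\sum_{h=1}^H\gamma_h\le12KH .$$

Let $k=\mathrm{rad}(Z)$. The claim is immediate if $k=0$ or $B(k)=H$. It is also immediate if $h\le6K$, since then $\gamma_h\ge H$. So assume that $1\le k<K$, $B(k)=\rho^k$ and $h>6K$.

For $0\le j\le k$, set $m_t(j)=\max\{W_t(x):d(x,Z)\le j\}$. Let $\mathsf R$ be the Markov kernel on $\{0,\dots,k\}$ that moves from $j$ to $\max\{j-1,0\}$ with probability $\sigma$, and to $\min\{j+1,k\}$ otherwise.

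If $d(x,Z)\le j$, then some point of $\Gamma(x)$ is within distance $\max\{j-1,0\}$ of $Z$. All points of $\Gamma(x)$ are within distance $\min\{j+1,k\}$. The hypothesis therefore gives $m_t\le1+\mathsf Rm_{t+1}$.

Iterate this $L=6k$ times, and write $q=\mathsf R^L(k,0)$. Then

$$M_{h-L}\le L+(1-q)M_h+q\,m_h(0),$$

and so

$$q\,(M_h-m_h(0))\le L+M_h-M_{h-L}\le\gamma_h .$$

It remains to show that $q\ge\rho^{-k}/4$. The kernel is reversible for the distribution $\nu(j)\propto\rho^j$, so $q=\rho^{-k}\mathsf R^L(0,k)$.

Below $k$ the drift is at least $1-2\sigma\ge1/3$. The expected time to reach $k$ from $0$ is thus at most $3k$, and $k$ is reached within $L$ steps with probability at least $1/2$.

Under the coupling that uses the same coin flips, the chain started at $k$ stays above the stationary chain. Hence $\mathsf R^t(k,k)\ge\nu(k)\ge1/2$ for all $t$. The strong Markov property gives $\mathsf R^L(0,k)\ge1/4$. ∎

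#### B.2.2 Proof of Lemma 3

All sums run over $h_0\le h\le H$. Define

$$X_h=1+M_h-W_h(s_h),\qquad m_h=\mathbb E[X_{h+1}\mid s_h,a_h],\qquad\bar m_h=\mathbb E[m_h\mid s_h].$$

These variables lie in $[1,H+1]$, and $X_{H+1}=1$. The hypotheses give $\bar m_h\ge X_h-2$.

**Bounding the means.** We have $\mathbb E\sum(\bar m_h-X_h)=1-X_{h_0}\le0$. Each negative part is at most $2$, so $\mathbb E\sum(\bar m_h-X_h)_+\le2H$. Write $B_h=B(k_h(s_h))$. Then (4) gives

$$\mathbb E\sum\frac{m_h}{B_h}=\mathbb E\sum\frac{\bar m_h}{B_h}\le(\Lambda+3)H.\tag{9}$$

**Bounding the Jensen gaps.** Let $\psi(x)=x\log x-x$. On $[1,H+1]$ we have $0\le\psi'\le K$ and $\psi''(x)=1/x$. Put

$$J_h=\mathbb E[\psi(X_{h+1})\mid s_h,a_h]-\psi(m_h)\ge0 .$$

By convexity, $\mathbb E[\psi(m_h)\mid s_h]\ge\psi(\bar m_h)\ge\psi(X_h)-2K$. Telescoping, and using $\psi(X_{H+1})\le\psi(X_{h_0})$, gives

$$\mathbb E\sum J_h\le2KH.\tag{10}$$

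**Bounding one standard deviation.** Condition on $(s_h,a_h)$ and drop the index $h$. Let $v$ be the variance of $X_{h+1}$, and let $Y$ be its largest possible value. Taylor's theorem gives $v\le2YJ$.

The worst-case row puts mass at least $\sigma$ on the value $Y$, so $Y\le m+\sqrt{v/\sigma}$. Thus $v\le2Jm+2J\sqrt{v/\sigma}$, which implies

$$\sqrt v\le\sqrt{2Jm}+\frac{2J}{\sqrt\sigma}\le\frac{3J}{\sqrt\sigma}+\frac{\sqrt\sigma\,m}2 .$$

When $\sigma<1/H$ we instead use $Y\le2H$, which gives $\sqrt v\le2\sqrt{HJ}\le\sqrt H(J+1)$.

By Lemma 1(3), the nominal standard deviation is at most $\sqrt v+\sqrt\sigma\,m$. In both cases it is therefore at most $(3J+1)/\sqrt{\bar\sigma}+2\sqrt{\bar\sigma}\,m$. Divide by $\sqrt{\bar\sigma}B_h$ and use (2). The $h$-th term in the lemma is at most

$$\tfrac32(3J_h+1)+2m_h/B_h .$$

By (9) and (10), the expected sum is at most $(9K+2\Lambda+8)H\le19\Lambda H$. ∎

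## C Proof of Theorem 2

For part (b), take $J=\{i\}$. Relabel the agents so that $J=\{1,\dots,m\}$ and $i=1$, and put $A_J=\prod_{j\le m}A_j$. Agents outside $J$ receive zero reward and affect nothing. We suppress their actions.

### C.1 Constructing hard instances

A *configuration* $(k,U,Z,R)$ consists of an integer $1\le k\le2K$ and nonempty sets of states with $R\subseteq Z$. Writing $\ell(x)=d(x,U)$, we require

$$1\le\ell\le k\ \text{ on }Z,\qquad\ell=k\ \text{ on }R .$$

For $x\notin U$, fix a neighbor $x^\uparrow$ with $\ell(x^\uparrow)=\ell(x)-1$. For $x\in U$, let $x^\uparrow=x$. Set

$$\bar H=\lfloor H/2\rfloor,\qquad b=\frac{B(k)}{32},\qquad\Delta=\frac{128\,\varepsilon}{b\bar H}.$$

Since $b\ge1/16$, $\bar H\ge H/3$ and $\varepsilon\le10^{-5}/m^2$, we have $\Delta\le1/(8Hm^2)$.

**Rewards and fixed transitions.** All agents in $J$ receive the reward $\mathbf 1\{x\notin Z\}$ at state $x$. Each state $x\notin R$ moves to $x^\uparrow$ with nominal probability one. The robust value of every policy therefore satisfies

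$$V_t(x)=\mathbf 1\{x\notin Z\}+(1-\sigma)V_{t+1}(x^\uparrow)+\sigma\min_{\Gamma(x)}V_{t+1},\qquad x\notin R.\tag{11}$$

After step $\bar H$, each state of $R$ stays where it is and has value zero.

The next lemma, proved in Appendix C.3, shows that the states of $R$ are the worst states and lie at least $b$ below their successors $s^\uparrow$.

**Lemma 4.** *Let $V_h,\dots,V_{H+1}$ satisfy (11), with $V_{H+1}=0$. Suppose that each $V_t$ equals a constant $v_t$ on $R$, where $v_t=0$ for $t>\bar H$ and $0\le v_t-v_{t+1}\le b/H$. Then, for all $t\ge h$:*

- *$V_t\ge v_t$ everywhere;*
- *$V_t(x)\ge v_t+b$ whenever $t\le\bar H+1$ and $\ell(x)<k$.*

**Hidden transitions.** Call a pair $g=(h,s)\in[\bar H]\times R$ a *cell*. Each cell has a hidden joint action $a^g$. Define

$$y_g(a)=\frac1{8H}\Big(1+\frac{|\{2\le j\le m:a_j=a^g_j\}|}{m}\Big)+\Delta\,\mathbf 1\{a=a^g\}.$$

Its maximum $y^\star=y_g(a^g)$ does not depend on $g$ or $a^g$. It satisfies $y^\star\le3/(8H)$, so $(1-y^\star)^{\bar H}\ge1/2$.

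Define $V^\star$ by $V^\star_{H+1}=0$, by (11) outside $R$, and by $v^\star_t=by^\star(\bar H+1-t)_+$ on $R$. By Lemma 4,

$$\theta_g:=\frac{b}{V^\star_{h+1}(s^\uparrow)-v^\star_{h+1}}\in(0,1].$$

These numbers do not depend on the hidden actions. At the cell $g=(h,s)$, set

$$P^0_{h,s,a}(s^\uparrow)=\sigma+\theta_gy_g(a)\le\tfrac12,\qquad P^0_{h,s,a}(s)=1-P^0_{h,s,a}(s^\uparrow).$$

**Robust values.** Whenever $s$ minimizes $W$ over $\Gamma(s)$, Lemma 1 gives

$$\mathcal T(P^0_{h,s,a},W)=W(s)+\theta_gy_g(a)\big(W(s^\uparrow)-W(s)\big).\tag{12}$$

For $W=V^\star_{h+1}$ this equals $v^\star_{h+1}+b\,y_g(a)$. Thus $V^\star$ is the value of always playing the hidden actions. Any other action loses between $0$ and $by^\star$ in one backup.

Backups are monotone and commute with adding constants. Hence every policy satisfies

$$0\le V_h^\star-V_h^\pi\le\bar Hby^\star\le b/2.\tag{13}$$

**Lemma 5.** *Suppose that $m=1$ or $|R|=1$. For every $\varepsilon$-robust NE, CE or CCE $\pi$, the average of $\pi_h(a^g\mid s)$ over the cells $g=(h,s)$ is at least $15/16$.*

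The proof is in Appendix C.3.

### C.2 Establishing the lower bound

**Step 1: the cost of one configuration.** Assume either that $m=1$, or that $|R|=1$ and the algorithm is non-adaptive. Suppose that it makes at most $N$ queries at states of $R$. We show that

$$N\ge c'\,|R|\,\frac{A_JH^3\kappa(k)}{\varepsilon^2}\tag{14}$$

for a universal constant $c'>0$.

Draw the hidden actions independently and uniformly, and let $T=10N/(\bar H|R|)$. Let $F_g$ be the probability that the output policy has agent 1 play $a_1^g$ at cell $g$. If the cell received more than $T$ queries, set $F_g=0$ instead.

At most a tenth of the cells receive more than $T$ queries. By Lemma 5, some cell $g$ has

$$\mathbb EF_g\ge\tfrac78\cdot\tfrac{15}{16}-\tfrac1{10}>0.72 .$$

Fix this cell, and abort the algorithm just before it would make more than $T$ queries there. This does not change $F_g$.

Let $\mathbb P$ be the joint law of the hidden actions and the stopped run. Let $\mathbb P_0$ be the same law when the $\Delta$ term is removed from $y_g$. Under $\mathbb P_0$ the run is independent of $a_1^g$, so $\mathbb E_0F_g\le1/A_1\le1/2$.

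Under $\mathbb P_0$ the queries are also independent of the whole of $a^g$. For $m=1$ this was just noted, and for a non-adaptive algorithm the queries are fixed. The expected number of queries to the row $(g,a^g)$ is therefore at most $T/A_J$.

This is the only row on which the two laws differ. For Bernoulli laws, $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$. Here

$$q=\sigma+\theta_gy^\star\in[\theta_g\bar\sigma/8,\ 1/2],\qquad q-p=\theta_g\Delta .$$

Each query to this row thus contributes at most $16\Delta^2/\bar\sigma$. The chain rule and Pinsker's inequality give

$$0.22\le\sqrt{\tfrac12\mathrm{KL}(\mathbb P_0\|\mathbb P)}\le\sqrt{\frac{8\Delta^2T}{\bar\sigma A_J}} .$$

Substituting $T$, $\Delta$ and $b$ proves (14).

**Step 2: adaptive algorithms.** Let $u$ attain $\mathcal C^{\rm ad}$. Since $\kappa(0)=\kappa(1)$ and $S\ge2$, the states other than $u$ contribute at least half of the sum. Partition them into classes of two kinds.

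- For $1\le k<K$, take $Z=\{s:d(u,s)=k\}$, with $U=\{u\}$.
- For each residue $t$ modulo $2K$, take $Z=\{s:d(u,s)\ge K,\ d(u,s)\equiv t\}$. Here set $k=K$ and $U=\{x:d(u,x)\equiv t+K\}$.

In both cases $d(s,U)=k$ for all $s\in Z$. For the second kind, $d(u,\cdot)$ changes by at most one along an edge, so $d(s,U)\ge K$. Walking $K$ steps from $s$ along a shortest path to $u$ reaches $U$.

Each nonempty class thus gives a configuration $(k,U,Z,Z)$. By (2), the class contributes $|Z|\kappa(k)$ to the sum. There are at most $\min\{3K,D\}$ nonempty classes, so one of them satisfies

$$|Z|\kappa(k)\ge\frac{\mathcal C^{\rm ad}}{6\min\{K,D\}}.\tag{15}$$

Applying (14) with $m=1$ and $R=Z$ proves part (b).

**Step 3: non-adaptive algorithms.** The rewards depend only on $Z$. A non-adaptive algorithm therefore uses the same queries for all configurations that share $Z$. We apply (14) with $R=\{s\}$ for many states $s$ and add the results.

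*Case $D\ge2K$.* By (2) and (3), $\mathcal C^{\rm ad}\ge S\kappa(K)/2\ge\mathcal C^{\rm na}/2$. Take the class in (15), and use the configurations $(k,U,Z,\{s\})$ for $s\in Z$. Summing (14) over $s$ proves part (a).

*Case $D<2K$.* Let $\mathcal S_k=\{s:e(s)=k\}$, and choose $k$ with $|\mathcal S_k|\kappa(k)\ge\mathcal C^{\rm na}/D$. For each $s\in\mathcal S_k$, fix a state $u_s$ at distance $k$ from $s$.

Given $Z\subseteq\mathcal S_k$, call $s$ *good* if $s\in Z$ and $u_s\notin Z$. For a uniformly random subset $Z$, each $s\in\mathcal S_k$ is good with probability at least $1/4$. Fix a subset with at least $|\mathcal S_k|/4$ good states.

For each good $s$, the tuple $(k,\{u_s\},Z,\{s\})$ is a configuration, because every $z\in Z$ has $1\le d(z,u_s)\le e(z)=k$. Summing (14) over the good states, and using $D\le2\min\{K,D\}$, proves part (a). ∎

### C.3 Proof of the auxiliary facts

#### C.3.1 Proof of Lemma 4

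Let $W_t=V_t-v_t$. For integers $j\ge0$ define

$$w_t(j)=8b\,\frac{H+1-t}{H}\,(1-\rho^{j-k})-\frac{27bj}{H}.$$

This function decreases in $j$ and is nonpositive for $j\ge k$. Since $H\ge1000$, we have $27k\le54K\le H$. Hence

$$w_t(j)\ge2b-b=b\qquad\text{for }j<k\text{ and }t\le\bar H+1.\tag{16}$$

It suffices to prove $W_t(x)\ge\max\{0,w_t(\ell(x))\}$. This holds at $t=H+1$. Assume that it holds at $t+1$, and write $j=\ell(x)$.

We first show that $W_t(x)\ge w_t(j)$ when $j<k$. In that range, $w_t(j)-w_{t+1}(j)\le8b/H$.

*If $1\le j<k$,* use $(1-\sigma)\rho^{-1}+\sigma\rho=1$ and $1-2\sigma\ge1/3$. By (11),

$$W_t(x)\ge-\frac bH+(1-\sigma)w_{t+1}(j-1)+\sigma w_{t+1}(j+1)\ge w_{t+1}(j)+\frac{8b}H\ge w_t(j).$$

*If $j=0$,* the reward is one, and $\sigma(w_{t+1}(0)-w_{t+1}(1))\le8b\rho^{-k}+9b/H$. Since $b=\min\{H,\rho^k\}/32$,

$$W_t(x)\ge w_t(0)+1-\frac{18b}H-8b\rho^{-k}\ge w_t(0).$$

It remains to show that $W_t\ge0$, which also settles the case $j\ge k$. For $t>\bar H$ this holds because $v_t=0$. For $t\le\bar H$ there are four cases.

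- If $j<k$, use (16).
- If $x\in R$, then $W_t(x)=0$.
- If $x\notin Z$, then $W_t(x)\ge1-b/H\ge0$.
- If $x\in Z\setminus R$ and $j=k$, then (16) at step $t+1$ gives $W_t(x)\ge(1-\sigma)b-b/H\ge0$. ∎

#### C.3.2 Proof of Lemma 5

**Case $m=1$.** Let $\Phi_h=V^\star_h-V^\pi_h\ge0$. At a cell $g=(h,s)$, evaluate $\pi$ against the worst-case row for $V^\star_{h+1}$. This row is feasible and stays at $s$ with probability at least $1-y^\star$. Thus

$$\Phi_h(s)\ge b\Delta\big(1-\pi_h(a^g\mid s)\big)+(1-y^\star)\Phi_{h+1}(s).$$

Playing the hidden actions is a deviation under all three solution concepts, so $\Phi_1(s)\le\varepsilon$. For each $s\in R$ it follows that

$$\sum_{h\le\bar H}\big(1-\pi_h(a^{(h,s)}\mid s)\big)\le\frac{2\varepsilon}{b\Delta}\le\frac{\bar H}{16}.$$

**Case $R=\{s\}$.** Index the cells by $h$. For any policy $\pi$, put

$$y_h^\pi=\mathbb E_{a\sim\pi_h(s)}y_h(a),\qquad G_h^\pi=\theta_h\big(V^\pi_{h+1}(s^\uparrow)-V^\pi_{h+1}(s)\big).$$

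By (13) and the definition of $\theta_h\le1$, we have $b/2\le G_h^\pi\le3b/2$.

We claim that $s$ minimizes $V_h^\pi$ for every $h$. This is clear for $h>\bar H$. Suppose that it holds at all steps after $h$. Then (12) gives

$$V_t^\pi(s)-V_{t+1}^\pi(s)=y_t^\pi G_t^\pi\in[0,b/H]\qquad\text{for }h\le t\le\bar H .$$

Lemma 4 now gives the claim at step $h$. Hence (12) applies to the values of every policy.

Let $\pi$ be an $\varepsilon$-robust equilibrium. Let $\pi'$ be the deviation in which agent $j$ plays $a^h_j$ at each cell $h$. It is allowed under all three solution concepts, and $y^{\pi'}_h\ge y_h^\pi$. For $\Phi=V^{\pi'}-V^\pi$, equation (12) gives

$$\Phi_h(s)=(1-\theta_hy_h^{\pi'})\Phi_{h+1}(s)+\theta_hy_h^{\pi'}\Phi_{h+1}(s^\uparrow)+(y_h^{\pi'}-y_h^\pi)G_h^\pi .$$

This identity and the monotonicity of (11) show by backward induction that $\Phi\ge0$. Unrolling then gives

$$\varepsilon\ge\Phi_1(s)\ge\frac b4\sum_{h\le\bar H}(y_h^{\pi'}-y_h^\pi).$$

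For $j\ge2$, the deviation raises $y_h(a)$ by at least $1/(8Hm)$ whenever $a_j\ne a_j^h$. For $j=1$, it raises $y_h(a)$ by $\Delta$ whenever $a$ differs from $a^h$ only in its first coordinate. These events cover $\{a\ne a^h\}$. Summing over the agents gives

$$\sum_{h\le\bar H}\big(1-\pi_h(a^h\mid s)\big)\le\frac{4\varepsilon}b\Big(\frac1\Delta+8Hm^2\Big)\le\frac{8\varepsilon}{b\Delta}=\frac{\bar H}{16}.\qquad∎$$
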